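# One-step local convergence of a primal-dual interior point method with commutative scalings over second order cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast the barrier parameter $\mu$ can be lowered in the method of Yamashita and Yabe for nonlinear second order cone programming if only one Newton step is taken for each value of $\mu$. That method scales the variables so that they commute, but accepts a point by a test on the unscaled residual. We use exact Hessians and start close to the central path, near a strictly complementary KKT point with nonsingular Jacobian.

For the Nesterov-Todd scaling and the two HKM scalings, the answer is the ratio $1/3$. Every step is accepted if $\mu_{k+1}\ge\mu_k/3$. With any smaller fixed ratio, some step is rejected from almost every starting point, on every $C^\infty$ problem whose primal and dual solutions both lie on the curved boundary of one of the cones.

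This limit is not caused by commutativity. We introduce a commutative scaling for which one step per value of $\mu$ gives Q-order $6/5$, and gives Q-quadratic convergence once almost any linear term is added to the barrier function.

**Key words.** second order cone, primal-dual interior point method, commutative scaling, barrier parameter, quadratic convergence

**AMS subject classifications.** 90C30, 90C51, 65K05

## 1 Introduction

This paper concerns the final phase of interior point methods for the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)=0,\quad x\in\mathcal K=\mathcal K^1\times\cdots\times\mathcal K^s. \tag{1}$$

Here $f:\mathbf R^n\to\mathbf R$ and $g:\mathbf R^n\to\mathbf R^m$ are smooth, no convexity is assumed, and $\mathcal K^i=\{(x_0^i,\bar x^i)\in\mathbf R^{n_i}: x_0^i\ge\|\bar x^i\|\}$. We write $x\succ0$ for $x\in\operatorname{int}\mathcal K$.

Yamashita and Yabe [14] gave a globally convergent primal-dual method for (1), and left its rate of convergence open. Its outer loop lowers $\mu$ and accepts a point when the residual of the barrier KKT (BKKT) conditions is at most a constant times $\mu$. Its inner loop takes Newton steps for a scaled form of these conditions. The scaling may be chosen freely in the commutative class [9], subject to a boundedness condition. Thus the steps are scaled while the acceptance test is not. We ask: *how fast can $\mu$ be lowered if each outer iteration is a single Newton step, and does the answer depend on the commutative scaling?*

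Over the nonnegative orthant, one step per barrier parameter suffices for superlinear convergence [3]. For other cones, most results concern semidefinite programming (SDP). The unscaled AHO direction [2] converges fast and is also used in recent higher order methods [8], but it is not commutative and its linear system is not symmetric. For the commutative Nesterov-Todd (NT) and HKM directions, the known superlinear results need extra centering steps or special structure; see Sim [11]. Kojima, Shida and Shindoh [6] repeat the corrector step. Luo, Sturm and Zhang [7] obtain order $2/(1+2^{-r})$ with $r$ corrector steps for linear SDP, without assuming nondegeneracy. For nonlinear SDP, Yamashita and Yabe [15] proved superlinear convergence with one AHO step, or with two NT or HKM steps. Okuno [10] extended the two-step result to a larger family, with order below $4/3$.

The idea that a well conditioned scaling behaves like no scaling appears in the predictor-corrector analysis of Ji, Potra and Sheng [5]. Gu [4] selected a well scaled member of the commutative class for numerical stability (see also Toh [12]). Our scaling is in the same spirit. However, we know of no commutative scaling for which one-step superlinear convergence has been proved for general problems with curved cones.

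We work with exact Hessians near a strictly complementary KKT point with nonsingular Jacobian, and start close to the central path. Our results are as follows.

- For NT and both HKM scalings, the critical reduction ratio for one step is exactly $1/3$. This holds on every $C^\infty$ problem with a curved block, in the sense of Section 3 (Theorem 1). Two such steps give order $3/2$ and three give order $2$ (Theorem 2).
- For a new commutative scaling, called isospectral, one step gives order $2$ under a condition that almost every linear term in the barrier function ensures (Theorem 3). Without that condition it gives order $6/5$ (Theorem 4).

Section 2 describes all commutative scalings and computes their deviation from Newton's method. Section 3 estimates a single step. Section 4 treats the classical scalings. Section 5 treats the isospectral one and combines it with the global method of [14]. Section 6 lists what remains open.

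## 2 Optimality conditions and commutative scalings

We use the Jordan algebra notation of [1, 14]. On one cone,
$$u\circ v=(u^\top v,\ u_0\bar v+v_0\bar u)=\mathrm{Arw}(u)v,\qquad e=(1,0),\qquad T_v=2\mathrm{Arw}(v)^2-\mathrm{Arw}(v\circ v).$$
On $\mathbf R^n$ these act blockwise. Let $w=(x,y,z)$ and $L(w)=f(x)-y^\top g(x)-z^\top x$. For a fixed $b\in\mathbf R^n$, put

$$r_0(w)=(\nabla_xL(w),\,g(x),\,x\circ z),\qquad \hat e=(b,0,e),\qquad r(w,\mu)=r_0(w)-\mu\hat e. \tag{2}$$

A KKT point satisfies $r_0(w)=0$ and $x,z\in\mathcal K$. The equation $r(w,\mu)=0$ is the BKKT system for the objective $f(x)-\mu b^\top x$. The case $b=0$ is that of [14], and a linear term of this kind is used for another purpose in [13]. Given $M>0$, the acceptance test is

$$x\succ0,\qquad z\succ0,\qquad \|r(w,\mu)\|\le M\mu. \tag{3}$$

Given $p\succ0$, put $\tilde x=T_px$ and $\tilde z=T_p^{-1}z$. The *Newton step $\Delta w$ with target $\mu_+$* solves the exact linearization of the first two components of $r(\cdot,\mu_+)=0$, together with

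$$\tilde z\circ T_p\Delta x+\tilde x\circ T_p^{-1}\Delta z=\mu_+e-\tilde x\circ\tilde z. \tag{4}$$

We write $w_+=w+\Delta w$. The scaling is *commutative* if $\mathrm{Arw}(\tilde x)$ and $\mathrm{Arw}(\tilde z)$ commute.

For the rest of this section we treat one block and omit its index. A unit vector $\ell\perp e$ determines a Jordan frame $c_1=(e+\ell)/2$, $c_2=(e-\ell)/2$ and the subspace $V=\{e,\ell\}^\perp$. Every vector splits as $v=v_1c_1+v_2c_2+v_V$, and

$$u\circ v=\sum_{j=1,2}(u_jv_j+u_V^\top v_V)c_j+u_0v_V+v_0u_V. \tag{5}$$

If $v_V=0$, we call this a frame of $v$. Then $v_1,v_2$ are the eigenvalues of $v$, and $T_v$ acts on $c_1,c_2,V$ by the factors $v_1^2,v_2^2,v_1v_2$. Two arrow matrices commute exactly when the vectors share a frame. For $u\succ0$, the map $T_u$ is an automorphism of the cone and $T_{T_uv}=T_uT_vT_u$ (see [1]).

**Lemma 1** *Let $x,z,p\succ0$. Write $\hat z=T_{x^{1/2}}z=(t,\pi)$, $\varrho=\|\pi\|$ and $q=T_{x^{1/2}}p^2$. The scaling is commutative if and only if $q$ and $\hat z$ share a frame. In that case (4) is equivalent to*

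$$\Delta z+W\Delta x=\mu_+x^{-1}-z, \tag{6}$$

*where*

$$W=T_{x^{-1/2}}\hat WT_{x^{-1/2}},\qquad \hat W=\mathrm{Arw}(\hat z)+\kappa\begin{pmatrix}0&0\\0&\varrho^2I-\pi\pi^\top\end{pmatrix},\qquad \kappa=-\frac{\bar q^\top\pi}{q_0\varrho^2}. \tag{7}$$

*If $\varrho=0$, the value of $\kappa$ is immaterial. We have $|\kappa|\varrho<1$. The matrix $W$ is symmetric positive definite, and $Wx=z$, $Wz^{-1}=x^{-1}$.*

*Proof.* Let $S=T_{q^{1/2}}T_{x^{-1/2}}$. Then $S^\top S=T_{x^{-1/2}}T_qT_{x^{-1/2}}=T_p^2$, so $Q=ST_p^{-1}$ is an orthogonal automorphism of the cone. Such a map fixes $e$ and preserves $\circ$. We have $Q\tilde x=q$ and $Q\tilde z=T_{q^{-1/2}}\hat z$. These vectors share a frame exactly when $q$ and $\hat z$ do.

Take the common frame with $\hat z_{1}=t+\varrho$ and $\hat z_2=t-\varrho$. Put $\eta=T_{x^{-1/2}}\Delta x$ and $\eta'=T_{x^{1/2}}\Delta z$. Applying $Q$ to (4) gives
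$$(T_{q^{-1/2}}\hat z)\circ T_{q^{1/2}}\eta+q\circ T_{q^{-1/2}}\eta'=\mu_+e-\hat z.$$
By (5), this says
$$\eta'_j+\hat z_j\eta_j=\mu_+-\hat z_j\quad(j=1,2),\qquad \eta'_V+\frac{q_2\hat z_1+q_1\hat z_2}{q_1+q_2}\,\eta_V=0.$$
The last coefficient is positive and equals $t+\kappa\varrho^2$. Hence $\hat W$ is positive definite and $\eta'+\hat W\eta=\mu_+e-\hat z$, which is (6). Finally $|\kappa|\varrho\le\|\bar q\|/q_0<1$, $\hat We=\hat z$ and $\hat W\hat z^{-1}=e$. □

A block with $n_i=1$ needs no scaling, and there $W=z/x$.

The three scalings listed in [14] are $p=x^{-1/2}$, $p=z^{1/2}$ (the two HKM scalings) and NT. We call them *classical*. They correspond to $q=e$, $\hat z$, $\hat z^{1/2}$, and give respectively

$$\kappa=0,\qquad \kappa=-\frac1t,\qquad \kappa=-\frac1{t+\sqrt{t^2-\varrho^2}}. \tag{8}$$

We define the *isospectral scaling* by $p=(T_{x^{-1/2}}q)^{1/2}$ with

$$q=\Big(x_0,\ \pm\|\bar x\|\frac{\pi}{\varrho}\Big),\qquad\text{so that}\qquad \kappa=\mp\frac{\|\bar x\|}{x_0\varrho}. \tag{9}$$

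The upper sign is taken if $\bar x^\top\pi\ge0$ and the lower sign otherwise. If $\varrho=0$ we take $q=x$. This scaling is commutative and costs $O(n_i)$ operations. The vector $\tilde x$ has the same eigenvalues as $x$, and $p=e$ when $x$ and $z$ already commute.

Multiplying (6) by $\mathrm{Arw}(x)$ gives the unscaled Newton equation with one extra term:

$$z\circ\Delta x+x\circ\Delta z-E=\mu_+e-x\circ z,\qquad E=(\mathrm{Arw}(z)-\mathrm{Arw}(x)W)\Delta x. \tag{10}$$

To compute $E$, suppose $\bar x\ne0$ and use the frame of $x$ given by $\ell=(0,\bar x/\|\bar x\|)$. Put
$$d=x_1x_2,\quad a=\frac{x_1z_1-x_2z_2}2,\quad \zeta=z_V,\quad \xi=(\Delta x)_V,\quad h=\frac12\Big(\frac{\Delta x_1}{x_1}-\frac{\Delta x_2}{x_2}\Big).$$
Then $t=x^\top z$, $x_2z_2=t-a$, and

$$x\circ z=te+a\ell+x_0\zeta,\qquad \hat z=te+a\ell+\sqrt d\,\zeta,\qquad \varrho^2=a^2+d\|\zeta\|^2. \tag{11}$$

**Lemma 2** *For every commutative scaling and every $\Delta x$, with $\chi=h\zeta-(a/d)\xi$,*

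$$E=-\kappa d(\zeta^\top\chi)\,\ell+(\|\bar x\|+\kappa ax_0)\,\chi+\kappa x_0\big((\zeta^\top\xi)\zeta-\|\zeta\|^2\xi\big). \tag{12}$$

*Proof.* Let $\eta=T_{x^{-1/2}}\Delta x=\eta_0e+h\ell+\xi/\sqrt d$. By (7) and (11),
$$\hat W\eta=\hat z\circ\eta+\kappa\Big(\varrho^2(h\ell+\xi/\sqrt d)-(ah+\zeta^\top\xi)(a\ell+\sqrt d\,\zeta)\Big).$$
The map $\mathrm{Arw}(x)T_{x^{-1/2}}$ is the identity on $\mathrm{span}\{e,\ell\}$ and multiplies $V$ by $x_0/\sqrt d$. By (5), the vectors $\hat z\circ\eta$ and $z\circ\Delta x$ have the same $c_1$ and $c_2$ coefficients. So the part of $E$ in $\mathrm{span}\{e,\ell\}$ is $-\kappa(dh\|\zeta\|^2-a\zeta^\top\xi)\ell$. The remaining part is
$$E_V=(z_0-x_0t/d)\xi+(\Delta x_0-x_0\eta_0)\zeta-\kappa x_0\big(\varrho^2\xi/d-(ah+\zeta^\top\xi)\zeta\big).$$
Now substitute $z_0d-x_0t=-\|\bar x\|a$, $\ \Delta x_0-x_0\eta_0=\|\bar x\|h$ and $\varrho^2=a^2+d\|\zeta\|^2$. □

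**Remark** The descent argument of [14] does require commutativity. Its potential is a function of $x^\top z$ minus $\frac12\sum_i\log(\det x^i\det z^i)$. For any scaling, (4) fixes the derivative of $x^\top z$ along the step. The derivative of the logarithmic term is then affine in $T_p\Delta x$, with gradient $\mathrm{Arw}(\tilde z)\mathrm{Arw}(\tilde x)^{-1}\tilde z^{-1}-\tilde x^{-1}$. In the frame of $\tilde x$, the $c_1$ coefficient of this gradient is $\|\tilde z_V\|^2(1/\tilde x_1-1/\tilde x_0)/\det\tilde z$. It is nonzero if the scaling is not commutative. Every $\Delta x$ is the Newton step for some convex quadratic objective, so the potential then increases along the step for some problem. □

## 3 One Newton step near a KKT point

Let $J_0(w)$ be the Jacobian of $r_0$. From now on we fix a KKT point $w^*$ with the following properties.

**Assumptions**

**(B1)** $f$ and $g$ are three times continuously differentiable near $x^*$.

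**(B2)** Strict complementarity holds: $x^*+z^*\succ0$.

**(B3)** $J_0(w^*)$ is nonsingular. □

Assumption (B3) is the usual consequence of nondegeneracy, strict complementarity and second order sufficiency; see [1] for linear problems and [15] for the SDP analogue.

By (B2), each block is of one of three kinds. In a *primal block*, $x^*\succ0$ and $z^*=0$. In a *dual block*, $x^*=0$ and $z^*\succ0$. In a *boundary block*, $x^*=x_1^*c_1^*$ and $z^*=z_2^*c_2^*$ with $x_1^*,z_2^*>0$. A boundary block with $n_i\ge3$ is called *curved*.

The letter $C$ and the symbol $O(\cdot)$ stand for constants that depend only on the problem, $w^*$, $b$ and $M$. They do not depend on the parameters that a proof goes on to choose. We write $A\asymp B$ if $A/B$ lies between two such positive constants.

Fix a small closed ball $U$ around $w^*$ on which $r_0$ is a diffeomorphism and $\|w-w^*\|\asymp\|r_0(w)\|$. We take $U$ so small that $x\succ0$ in primal blocks, $z\succ0$ in dual blocks, and $\|\bar x\|,x_1,z_2>0$ in boundary blocks.

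For $w\in U$, let $\delta$ be the part of $r(w,\mu)$ made up of the terms $x_0\zeta$ in (11), over all boundary blocks. Put
$$\beta=\|\delta\|,\qquad\alpha=\|r(w,\mu)-\delta\|,\qquad \omega=\mu-\mu_++\alpha+\beta,\qquad\sigma=\mu_+/\mu.$$
Then $\|r(w,\mu)\|^2=\alpha^2+\beta^2$. In boundary blocks, $|t-\mu|\le\alpha$, $|a|\le\alpha$ and $\|\zeta\|\le C\beta$. A subscript $+$ marks the corresponding quantities at $(w_+,\mu_+)$. Let
$$\mathcal N(\mu)=\{w\in U:\ \alpha\le\epsilon\mu,\ \ \beta^2\le\epsilon^2\mu\}.$$

By Lemma 1, equation (6) is equivalent to $\Delta x+W^{-1}\Delta z=\mu_+z^{-1}-x$. So the first equation of (10) is also equivalent to (6) if $E$ is replaced by $(\mathrm{Arw}(x)-\mathrm{Arw}(z)W^{-1})\Delta z$. We use this form of $E$ in dual blocks. With the linear map $\mathcal E\Delta w=(0,0,E)$, the Newton system becomes

$$(J_0(w)-\mathcal E)\Delta w=-r(w,\mu_+). \tag{13}$$

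**Lemma 3** *There are $\epsilon\in(0,1/10]$ and $\bar\mu>0$ such that the following hold for every commutative scaling, all $0<\mu_+\le\mu\le\bar\mu$ and all $w\in\mathcal N(\mu)$.*

(i) *We have $x\succ0$ and $z\succ0$. In boundary blocks, $x_2\asymp d\asymp t\asymp\mu$.*

(ii) *$\|(J_0(w)-\mathcal E)^{-1}\|\le C(1+\beta/\mu)$, $\ \|\Delta w\|\le C\omega$, and $w_+\in U$.*

(iii) *In boundary blocks, $|h|\le C$, $\ |\ell^\top E|\le C\beta\sqrt\mu$, and*
$$2(t-a)h=t-a-\mu_++\ell^\top E+O((\mu+\beta)\omega). \tag{14}$$

(iv) *In boundary blocks, $a_+=\ell^\top E+O(\omega^2)$ and $\delta_+=E_V+O(\omega^2)$. All other components of $r(w_+,\mu_+)$ are $O(\omega^2)$.*

*Proof.* In a boundary block, $x_2=(t-a)/z_2\asymp\mu$, so $x\succ0$ and $d\asymp\mu$. By (11), $\varrho\le C\epsilon\mu<t$. Hence $\hat z\succ0$ and $z\succ0$.

In a primal block, $z=\mu x^{-1}+O(\alpha)\succ0$. Thus $\hat z=\mu e+O(\alpha)$, and (7) gives $\hat W=\mu I+O(\alpha)$ and $W=\mu T_x^{-1}+O(\alpha)$. Since $\mathrm{Arw}(x)T_x^{-1}=\mathrm{Arw}(x^{-1})$, we get $\|E\|\le C\alpha\|\Delta w\|$. In a dual block, $x/\mu=z^{-1}+O(\alpha/\mu)\succ0$. Again $\hat W=\mu I+O(\alpha)$, so $W^{-1}=\mu T_z^{-1}+O(\alpha)$ and the same bound on $E$ follows. In particular (i) holds.

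Now suppose $(J_0(w)-\mathcal E)\Delta w=v$ for an arbitrary $v$, and consider a boundary block. By Lemma 1 and (11), $|\kappa a|\le1$ and $|\kappa|\sqrt d\|\zeta\|\le1$. Hence (12) yields

$$|\ell^\top E|\le C\beta(\sqrt\mu\,|h|+\|\Delta w\|),\qquad\|E_V\|\le C(\beta|h|+\epsilon\|\Delta w\|). \tag{15}$$

The $c_2$ coefficient of the complementarity equation in this block reads
$$z_2\Delta x_2+x_2\Delta z_2+\zeta^\top\xi+\ell^\top E=v_2.$$
Since $z_2\Delta x_2=(t-a)(\Delta x_1/x_1-2h)$, we obtain

$$2(t-a)h=-v_2+\ell^\top E+O((\mu+\beta)\|\Delta w\|). \tag{16}$$

Insert (15) and absorb the term $\beta\sqrt\mu|h|\le\epsilon\mu|h|$. This gives

$$\mu|h|\le C(|v_2|+(\mu+\beta)\|\Delta w\|). \tag{17}$$

By (15) and (17), $\|E\|\le C(\beta|v_2|/\mu+\epsilon\|\Delta w\|)$. The inverse of $J_0(w)$ is bounded on $U$. For small $\epsilon$ it follows that
$$\|\Delta w\|\le C\Big(\|v\|+\frac\beta\mu\max|v_2|\Big),$$
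where the maximum is over boundary blocks. This proves the bound on the inverse.

For the Newton step, $\|v\|\le C\omega$ and $v_2=\mu_+-(t-a)=O(\mu)$. So $\|\Delta w\|$ and $\|\mathcal E\Delta w\|$ are $O(\omega)$. Both $\omega$ and $\|w-w^*\|$ are $O(\sqrt\mu)$, so $w_+\in U$ for small $\bar\mu$. Since $\beta\omega\le C\mu$, statement (iii) follows from (15)–(17).

Finally, (13) and Taylor's formula give $r(w_+,\mu_+)=\mathcal E\Delta w+O(\omega^2)$. In primal and dual blocks, $E=O(\alpha\omega)=O(\omega^2)$. In boundary blocks, $E\perp e$, $E=O(\omega)$ and $\ell_+-\ell=O(\omega)$. This proves (iv). □

We fix this $\epsilon$ and decrease $\bar\mu\le1$ whenever necessary. Let $\{\mu_k\}$ be a nonincreasing positive sequence. The *$j$-step iteration* obtains $w_{k+1}$ from $w_k$ by $j$ full Newton steps with target $\mu_{k+1}$. It *succeeds* if all steps are defined, all points are interior, and every pair $(w_k,\mu_k)$ satisfies (3). Our starting set is
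$$B(\mu)=\{w\in U:\|r(w,\mu)\|\le\mu^2\}.$$

If $w_k\in U$ and $\|r(w_k,\mu_k)\|\le\mu_k/2$, then $\|w_k-w^*\|\asymp\mu_k$. This holds in all of the positive results below, so $\{w_k\}$ has the same Q-order as $\{\mu_k\}$.

## 4 The classical scalings

The next lemma shows that a classical step removes only about half of the error $\delta$ when $\mu_+\ll\mu$.

**Lemma 4** *For a classical scaling, in the situation of Lemma 3,*
$$\alpha_+\le C\omega^2,\qquad\Big\|\delta_+-\frac{1-\sigma}2\,\delta\Big\|\le CR,\qquad\text{where }R=\frac{(\alpha+\beta^2)\omega}\mu+\omega^2.$$

*Proof.* Consider a boundary block. By (8), $|\kappa|\le C/\mu$. Also $\|\chi\|\le C\omega$. So (12) gives $|\ell^\top E|\le C\beta\omega$, and the first bound follows from Lemma 3(iv).

By (14),
$$h=\frac{1-\sigma}2+O\Big(\frac{\alpha+(\mu+\beta)\omega}\mu\Big),\qquad\text{hence}\qquad\chi=\frac{1-\sigma}2\zeta+O(R).$$
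The two terms of $E_V$ that contain $\kappa$ are $O(\alpha\omega/\mu)$ and $O(\beta^2\omega/\mu)$. Moreover $\|\bar x\|=x_0-x_2$ and $(1-\sigma)x_2\zeta=O(\omega^2)$. Therefore $E_V=\frac{1-\sigma}2x_0\zeta+O(R)$, and Lemma 3(iv) applies again. □

### 4.1 The ratio 1/3

The tolerance in (3) shrinks by the factor $\sigma$, while $\delta$ shrinks by $(1-\sigma)/2$. These factors agree at $\sigma=1/3$.

**Theorem 1** *Assume* (B1)–(B3), *use a classical scaling, and let $M>0$.*

(i) *If $\mu_0$ is small enough and $\mu_{k+1}\ge\mu_k/3$ for all $k$, the one-step iteration succeeds from every $w_0\in B(\mu_0)$.*

(ii) *Suppose also that $f,g$ are $C^\infty$ and that some block is curved. For every $\bar\sigma\in(0,1/3)$ there are $K,\epsilon_0,\bar\mu>0$ with the following property. If $\mu_0\le\bar\mu$ and $K\mu_k^2\le\mu_{k+1}\le\bar\sigma\mu_k$ for all $k$, the one-step iteration fails from Lebesgue almost every $w_0\in U$ with $\|r(w_0,\mu_0)\|\le\epsilon_0\mu_0$.*

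In particular, for a fixed ratio and small $\mu_0$, the iteration succeeds from all of $B(\mu_0)$ if the ratio is at least $1/3$. Under the hypotheses of (ii), it succeeds only from a null subset otherwise.

*Proof.* (i) Put $\nu_k=\beta_k/\mu_k$. We show by induction that
$$\alpha_k\le C_1\mu_k^2,\qquad\nu_k\le2C_2(2\mu_0-\mu_k)$$
for suitable $C_1,C_2\ge1$. These bounds hold for $k=0$. For small $\mu_0$ they imply (3), $w_k\in\mathcal N(\mu_k)$ and $\omega\le3\mu_k$.

Lemma 4 gives $\alpha_{k+1}\le C\mu_k^2\le9C\mu_{k+1}^2$, which determines $C_1$. It also gives
$$\nu_{k+1}\le\frac{1-\sigma_k}{2\sigma_k}\nu_k+C_2\mu_k,$$
with $C_2$ determined by $C_1$. If $\sigma_k\ge1/2$, then $\nu_{k+1}\le\nu_k/2+C_2\mu_k\le2C_2\mu_0$. If $1/3\le\sigma_k<1/2$, then $\nu_{k+1}\le\nu_k+2C_2(\mu_k-\mu_{k+1})$. In both cases the induction closes.

(ii) Let $\mathcal V$ be the direct sum of the spaces $V$ of the boundary blocks of $x^*$, regarded as a subspace of the residual space. It is nonzero because some block is curved. Introduce coordinates $u\in\mathcal V$ and $v\perp\mathcal V$ by $r(w,\mu)=\mu(u+v)$, and let $D=\{\|u\|\le M,\ \|v\|\le\epsilon/2\}$.

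The point $w=r_0^{-1}(\mu(\hat e+u+v))$ is smooth on $[0,\bar\mu]\times D$, including $\mu=0$. Since $w-w^*=O(\mu)$, we have $\delta=\mu u+O(\mu^2)$ and $\alpha=\mu\|v\|+O(\mu^2)$. Thus $w\in\mathcal N(\mu)$. We claim that
$$\Phi(\mu,\sigma,u,v)=r(w_+,\sigma\mu)/\mu$$
extends smoothly to $[0,\bar\mu]\times[0,1]\times D$.

The vector $x\circ z/\mu$ is smooth. In a boundary block, so are $t/\mu$, $a/\mu$ and $\zeta/\mu$. The functions $x_2/\mu=(t-a)/(\mu z_2)$ and $d/\mu$ are smooth and positive, and $\mu\kappa$ is smooth by (8). Hence (12) is a linear function of $\Delta x$ with smooth coefficients. In a primal block $z/\mu$ is smooth and interior, and in a dual block $x/\mu$ is. By (7) and (8), the matrices $W/\mu$ and $\mu W$, respectively, are then smooth and positive definite. So $\mathcal E$ is smooth. By Lemma 3(ii), $J_0-\mathcal E$ remains invertible at $\mu=0$. Therefore $r(w_+,\sigma\mu)$ is smooth and vanishes at $\mu=0$, which proves the claim.

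Split $\Phi=\Phi^u+\Phi^v$ along $\mathcal V$ and $\mathcal V^\perp$. By Lemma 4, $\Phi^v=0$ at $\mu=0$, and $\Phi^u=\frac{1-\sigma}2u$ at $\mu=0$, $v=0$. By smoothness,
$$\|\Phi^v\|+\|\partial_{(u,v)}\Phi^v\|\le C\mu,\qquad\|\partial_v\Phi^u\|\le C,\qquad\Big\|\partial_u\Phi^u-\frac{1-\sigma}2I\Big\|\le C(\mu+\|v\|).$$

Let $D_0=D\cap\{\|v\|\le\epsilon_0\}$, and note that $(1-\bar\sigma)/2>1/3$. Choose $\epsilon_0\le\min\{M,\epsilon/2\}$ small, and then $\bar\mu$ small. For $\sigma\le\bar\sigma$, any two points of $D_0$ with $\|v-v'\|\le\epsilon_0\|u-u'\|$ then have images $\Phi,\Phi'$ that satisfy

$$\|\Phi^u-\Phi'^u\|\ge\tfrac13\|u-u'\|,\qquad\|\Phi^v-\Phi'^v\|\le\epsilon_0\|\Phi^u-\Phi'^u\|. \tag{18}$$

The coordinates of $w_{k+1}$ are $\Phi/\sigma_k$. Along a successful iteration, $\|u_{k+1}\|\le M$ by (3), and $\|v_{k+1}\|\le C\mu_k^2/\mu_{k+1}\le\epsilon_0$ if $K$ is large. So the iteration stays in $D_0$.

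Take two successful iterations with $v_0=v_0'$. By (18) and induction,
$$2M\ge\|u_k-u_k'\|\ge(3\bar\sigma)^{-k}\|u_0-u_0'\|\quad\text{for all }k,$$
so $u_0=u_0'$. The set of successful starting points is closed and meets each slice $v=\mathrm{const}$ at most once. By Fubini's theorem it is a null set. □

**Remark** If some block is curved and $\sigma<1/3$ is fixed, then for small $\mu$ no commutative scaling maps the whole set (3) into its successor. Take $v=0$ and $\|u\|=M$, with $u$ supported in one curved block. There $a=O(\mu^2)$ and $\varrho\asymp\mu^{3/2}$, so $\kappa=O(\mu^{-3/2})$. Then (12), (14) and Lemma 3 give $\delta_+=\frac{1-\sigma}2\delta+O(\mu^{3/2})$ in that block, which violates (3). A faster scaling must therefore avoid such points by its own dynamics. □

### 4.2 Two and three steps

**Theorem 2** *Assume* (B1)–(B3), *use a classical scaling, and let $M>0$. There are $K,\bar\mu>0$ such that, for $\mu_0\le\bar\mu$ and $w_0\in B(\mu_0)$, the two-step iteration succeeds if $\mu_{k+1}\ge K\mu_k^{3/2}$ for all $k$, and the three-step iteration succeeds if $\mu_{k+1}\ge K\mu_k^2$ for all $k$.*

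*Proof.* We apply Lemma 4 repeatedly. Every step after the first has $\sigma=1$.

Let $\epsilon_1=\min\{\epsilon,M\}$, and suppose $\|r(w,\mu)\|\le\epsilon_1\mu$ and $\mu_+\ge K\mu^{3/2}$. After one step, $\alpha\le C\mu^2$ and $\beta\le C\mu$, so the new point lies in $\mathcal N(\mu_+)$. The second step has $\omega\le C\mu$. It leaves a residual of at most $C\mu^3/\mu_+\le C\mu_+/K^2$, which is at most $\epsilon_1\mu_+$ for large $K$.

Next suppose $w\in B(\mu)$ and $\mu_+\ge K\mu^2$. After one step the residual is at most $C\mu^2\le C\mu_+/K$. After two steps, $\alpha\le C\mu_+^2/K^2$ and $\beta\le C\mu_+/K^2$. After three steps the residual is at most $C\mu_+^2/K^4$. For large $K$, all these points lie in $\mathcal N(\mu_+)$ and the last lies in $B(\mu_+)$. □

## 5 The isospectral scaling

For the scaling (9), the coefficient of $\chi$ in (12) is $\|\bar x\|(1-|a|/\varrho)$. It is small when $|a|$ is not much smaller than $\|\zeta\|$. So the scaling uses the error $a$ to remove the error $\zeta$, and we must show that the iteration keeps $a$ large enough. In a boundary block put
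$$\vartheta=\|\zeta\|/\varrho,\qquad\lambda=\vartheta\|\zeta\|,$$
with $\vartheta=0$ if $\varrho=0$.

**Lemma 5** *Use the isospectral scaling. Let $w\in U$, $\|r(w,\mu)\|\le\epsilon\mu$, $\mu\le\bar\mu$ and $\mu_+\le\mu/2$. In every boundary block, $\vartheta\le C\mu^{-1/2}$ and*
$$\|E_V\|\le C\mu\lambda(1+\vartheta),\qquad C^{-1}\mu\lambda-C\mu\|\zeta\|\le|\ell^\top E|\le C\mu(\lambda+\|\zeta\|).$$

*Proof.* If $\varrho=0$, then $a=0$, $\zeta=0$ and $E=0$. Otherwise (11) gives $\vartheta\le d^{-1/2}$.

We have $\omega\le3\mu$, so $\|\xi\|\le C\mu$. Since $t-a\ge4\mu/5$, Lemma 3(iii) gives $1/6\le h\le C$ for small $\bar\mu$. In
$$\ell^\top E=-\kappa dh\|\zeta\|^2+\kappa a\zeta^\top\xi,$$
the first term has modulus $(\|\bar x\|/x_0)dh\lambda\asymp\mu\lambda$, and the second is $O(\mu\|\zeta\|)$.

Since $\bar x^\top\pi=\|\bar x\|a$, the sign rule in (9) gives
$$0\le\|\bar x\|+\kappa ax_0=\|\bar x\|(1-|a|/\varrho)\le\|\bar x\|\,d\,\vartheta^2.$$
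Also $\|\chi\|\le C(\|\zeta\|+|a|)$ and $\vartheta|a|\le\|\zeta\|$. So the second term of (12) is $O(\mu\lambda(1+\vartheta))$. The third term is $O(\lambda\|\xi\|)=O(\mu\lambda)$. □

### 5.1 Quadratic convergence

Let $\dot w=J_0(w^*)^{-1}\hat e$ be the tangent at $\mu=0$ of the path $r(w,\mu)=0$. In a boundary block, using the frame of $x^*$, put $\gamma=\ell^{*\top}(\dot x\circ\dot z)$.

**(B4)** $\gamma\ne0$ in every curved block. □

**Lemma 6** *Assumption* (B4) *holds for all $b$ outside a union of at most $s$ affine hyperplanes.*

*Proof.* The equation $z^*\circ\dot x+x^*\circ\dot z=e$ gives $x_1^*\dot z_1=1$ and $z_2^*\dot x_2=1$. By (5),
$$2\gamma=\dot x_1/x_1^*-\dot z_2/z_2^*,$$
which is affine in $b$. Let $z'$ equal $z^*$ in this block and zero elsewhere. Then $J_0(w^*)(0,0,z')=(-z',0,0)$. So replacing $b$ by $b+z'$ increases $\gamma$ by $1/2$, and $\gamma$ is not constant. □

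**Theorem 3** *Assume* (B1)–(B4), *use the isospectral scaling, and let $M>0$. There are $K,\bar\mu>0$ such that, if $\mu_0\le\bar\mu$ and $K\mu_k^2\le\mu_{k+1}\le\mu_k/2$ for all $k$, the one-step iteration succeeds from every $w_0\in B(\mu_0)$. For $\mu_{k+1}=K\mu_k^2$, the iterates converge to $w^*$ Q-quadratically.*

*Proof.* On $B(\mu)$ we have $\|\zeta\|\le C\mu^2$ and $\vartheta\le C\mu^{-1/2}$. Hence $\lambda\le C\mu^{3/2}$, and $\vartheta\lambda\le C_0\mu$ for a constant $C_0>0$. Let $\epsilon_1\le\min\{\epsilon,M\}$ be chosen below. For small $\mu$, the points of $B(\mu)$ satisfy

$$\|r(w,\mu)\|\le\epsilon_1\mu,\qquad\lambda\le\epsilon_1\mu\ \text{ and }\ \vartheta\lambda\le C_0\mu\ \text{ in all boundary blocks}. \tag{19}$$

We show that a step preserves (19). By Lemma 5, $\|E_V\|\le C\mu^2$ and $|\ell^\top E|\le C\epsilon_1\mu^2$ in boundary blocks. So $\mathcal E\Delta w=O(\mu^2)$, and Lemma 3(iv) gives

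$$\|r(w_+,\mu_+)\|\le C\mu^2\le C\mu_+/K. \tag{20}$$

Since $J_0(w)=J_0(w^*)+O(\mu)$, equation (13) yields
$$\Delta w=-(\mu-\mu_+)\dot w+O(\epsilon_1\mu+\mu^2).$$
By (10), $x_+\circ z_+=\mu_+e+E+\Delta x\circ\Delta z$. Take the inner product with $\ell_+$, which differs from $\ell$ and $\ell^*$ by $O(\mu)$. This gives
$$a_+=(\mu-\mu_+)^2\gamma+O(\epsilon_1\mu^2+\mu^3).$$

By (B4), we can choose $\epsilon_1$ and $\bar\mu$ so that $|a_+|\ge|\gamma|\mu^2/8$ in every curved block. For large $K$, (20) puts $w_+$ in $\mathcal N(\mu_+)$, so $w_+$ is interior. In curved blocks, (20) then gives $\vartheta_+\le\|\zeta_+\|/|a_+|\le C$. In boundary blocks of dimension two, $\vartheta_+=0$. Thus $\lambda_+$ and $\vartheta_+\lambda_+$ are at most $C\mu_+/K$, and (19) holds at $(w_+,\mu_+)$ for large $K$. □

### 5.2 Superlinear convergence without (B4)

If (B4) fails, $a$ may vanish. The term $\ell^\top E$ then restores it from $\zeta$. The following theorem covers, in particular, $b=0$ on every problem.

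**Theorem 4** *Assume* (B1)–(B3), *use the isospectral scaling, and let $M>0$ and $1<\tau\le6/5$. If $\mu_0$ is small enough and $\mu_{k+1}=\mu_k^\tau$, the one-step iteration succeeds from every $w_0\in B(\mu_0)$, and the iterates converge to $w^*$ with Q-order $\tau$.*

*Proof.* Let $\epsilon_1=\min\{\epsilon,M\}$, and suppose $\|r(w_j,\mu_j)\|\le\epsilon_1\mu_j$ for all $j\le k$. Fix a boundary block, and let $N_j$ be the norm of $x\circ z-\mu_je$ in this block at $w_j$. Since $\lambda\le\|\zeta\|+\vartheta\lambda$ and $\|\zeta\|\le C\mu$, Lemmas 3 and 5 give, for $j\le k$,
$$N_{j+1}\le C(\mu_j\vartheta_j\lambda_j+\mu_j^2),\qquad|a_{j+1}|\ge C^{-1}\mu_j\lambda_j-C\mu_j^2.$$

Call $j$ *active* if $\lambda_j>C_1\mu_j$, and *passive* otherwise. Choose $C_1\ge1$ so large that an active $j$ has $\vartheta_j\ge1$ and $|a_{j+1}|\ge\mu_j\lambda_j/(2C)$. Using $\vartheta_j^2\le C/\mu_j$ and $\vartheta_{j+1}\le\|\zeta_{j+1}\|/|a_{j+1}|$, we obtain
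$$\begin{aligned}&N_{j+1}\le C\mu_j^{3/2}&&\text{if $j$ is passive},\\&N_{j+1}\le C\mu_j\vartheta_j^2N_j\le CN_j,\quad\text{and}\quad\vartheta_{j+1}\le C\vartheta_j\ \text{ for }j<k,&&\text{if $j$ is active}.\end{aligned}$$
Declare $j=-1$ passive, with $\mu_{-1}=\mu_0^{1/\tau}$. The passive bound holds for this index because $N_0\le\mu_0^2$. There are four cases.

1. If $k$ is passive, then $N_{k+1}\le C\mu_k^{3/2}$.
2. If $k$ is active and $k-1$ is passive, then $N_{k+1}\le C\mu_{k-1}^{3/2}$.
3. If $k$ and $k-1$ are active and $k-2$ is passive, then $\vartheta_k^2\le C/\mu_{k-1}$. So $N_{k+1}\le C(\mu_k/\mu_{k-1})\mu_{k-2}^{3/2}$.
4. If $k$, $k-1$ and $k-2$ are active, then $\vartheta_k^2\le C/\mu_{k-2}$. So $N_{k+1}\le C\mu_k^2/\mu_{k-2}$.

As powers of $\mu_{k+1}$, these bounds have the exponents
$$\frac3{2\tau},\qquad\frac3{2\tau^2},\qquad\frac{3/2+\tau^2-\tau}{\tau^3},\qquad\frac{2\tau^2-1}{\tau^3}.$$
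All four exceed $1$. For the third, $\tau^3-\tau^2+\tau\le1.488$. For the fourth, $\tau^3-2\tau^2+1=(\tau-1)(\tau^2-\tau-1)<0$. The remaining components of $r(w_{k+1},\mu_{k+1})$ are $O(\mu_k^2)$. Hence $\|r(w_{k+1},\mu_{k+1})\|\le\epsilon_1\mu_{k+1}$ if $\mu_0$ is small, and the induction closes. □

### 5.3 Combination with the line search algorithm

For fixed $\mu$, the line search algorithm SOCPLS of [14] reaches any positive tolerance on the BKKT residual in finitely many iterations under Assumptions (A1)–(A6) of that paper [14, Theorem 3]. Apart from (A5), these require twice continuously differentiable data, bounded primal iterates, a constraint Jacobian of full rank, bounded positive semidefinite Hessian approximations, and a penalty parameter that exceeds all multiplier estimates.

Assumption (A5) asks that the scaling be commutative, with $p$ bounded and $\det p$ bounded away from zero. The isospectral scaling has $\det p=1$ and $\|p\|^2\le\|T_{x^{-1/2}}\|\,\|x\|$ in each block. The primal iterates stay in a compact subset of $\operatorname{int}\mathcal K$ by [14, Lemma 7(i), (ii)], whose proof uses no bound on $p$. So (A5) holds.

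The following algorithm needs no knowledge of $K$ or of a suitable $b$. Fix a list of $sn+1$ vectors in $\mathbf R^n$ such that no affine hyperplane contains more than $n$ of them. Points on a moment curve will do, and they may be arbitrarily short.

**Algorithm SOCPIS**

**Step 0.** (Initialize) Choose $0<\mu_0\le M\le1/2$, $K>0$, an interior point $w_0$, and a vector $b$ from the list. Set $k=0$.

**Step 1.** (Barrier parameter) Set $\mu_{k+1}=\min\{\mu_k/2,\,K\mu_k^2\}$.

**Step 2.** (Newton step) If the isospectral Newton step at $w_k$ with target $\mu_{k+1}$ is defined and $(w_k+\Delta w,\mu_{k+1})$ satisfies (3), set $w_{k+1}=w_k+\Delta w$ and go to Step 4.

**Step 3.** (Line search) Double $K$ and replace $b$ by the next vector of the list, cyclically. Run SOCPLS with the isospectral scaling on the objective $f(x)-\mu_{k+1}b^\top x$ to find an interior point $w_{k+1}$ with $\|r(w_{k+1},\mu_{k+1})\|\le\mu_{k+1}^2$.

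**Step 4.** (Update) Increase $k$ by one and return to Step 1. □

**Theorem 5** *Let $f,g$ be twice continuously differentiable, and suppose that every call in Step 3 terminates.*

(i) *If the $x$ and $y$ components of $\{w_k\}$ are bounded, then $\{w_k\}$ is bounded and all its accumulation points are KKT points.*

(ii) *If $w_k\to w^*$ and* (B1)–(B3) *hold, then Step 3 is executed only finitely often and the convergence is Q-quadratic.*

*Proof.* For $k\ge1$, the point $w_k$ is interior and satisfies (3) for some $b$ in the list. Hence $r_0(w_k)\to0$. The first component of $r_0$ then bounds the $z$ components, and (i) follows.

By Lemma 6, some vector $b^\circ$ of the list satisfies (B4). Suppose Step 3 were executed infinitely often. Then it would select $b^\circ$ at times when $K$ is arbitrarily large, $\mu_{k+1}$ is arbitrarily small and $w_{k+1}\in B(\mu_{k+1})$. By Theorem 3, Step 2 would succeed at every later iteration, a contradiction. So eventually $K$ is constant, $\mu_{k+1}=K\mu_k^2$ and $\|w_k-w^*\|\asymp\mu_k$. □

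## 6 Concluding remarks

Near a KKT point satisfying (B1)–(B3), the speed of the method of [14] with one Newton step per barrier parameter depends on which commutative scaling is used. With a curved block and $C^\infty$ data, the classical scalings are limited to the ratio $1/3$, whatever the problem. The isospectral scaling keeps the symmetric linear system and the descent property, and it is superlinear. With a generic linear term in the barrier function it is quadratic. If all $n_i=1$, then $\mathcal E=0$ and the distinction disappears.

All of the rates rely on strict complementarity, a nonsingular Jacobian and exact Hessians. We have not shown that the orders $3/2$ and $6/5$ are best possible. An analogue of the isospectral scaling for semidefinite cones of higher rank, and numerical tests, remain for future work.
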